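# When Is a State First Accepted?

Claude

*Autonomous unpublished manuscript*

### – A Short Proof of the Hitting-time Theorem for the Independence Metropolis Sampler on a Finite Space

## Abstract

The independence Metropolis sampler explores a target probability $p$ with candidates drawn from a fixed proposal probability $q$. Suppose that the space is finite, that $p$ and $q$ are positive, and that the search begins with a draw from $q$, counted as step one. Maciuca and Zhu showed that the expected time to reach a state $i$ is then $1/(p(i)(1-\lambda_i))$, where $\lambda_i$ is the probability of a rejection at $i$. They also bounded this time on both sides in terms of $p(i)$, $q(i)$ and the total variation between $p$ and $q$. Their derivation uses the eigenvalues of the kernel, its exact $m$-step transition probabilities and its fundamental matrix. We prove the formula, the bounds and the cases of equality without these tools. The idea is to wait for an *accepted proposal* of $i$ instead of a visit to $i$. The chain may then be started at $i$ itself, and one averaged equation gives the mean.

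**Keywords** Independence Metropolis Sampler, First Hitting Time, Coupling, Return Time.

## 1 Introduction

When a Markov chain is used for search, its cost is the number of steps it takes to find the desired state. Computing the mean of this number usually requires solving a linear system as large as the state space. For the independence Metropolis sampler (IMS) on a finite space, started from its proposal, Maciuca and Zhu [9] found a closed form. It shows that a state of large probability is found quickly when the proposal is close to the target, however large the space is.

In [9] the closed form appears at the end of a long calculation in which nearly every term cancels. We obtain it directly from two observations.

1. The time until $i$ is first proposed and accepted has the same law whether the chain begins with a draw from the proposal or begins at $i$.

2. For the chain begun at $i$, this time is a return time. Its mean is the reciprocal of the rate at which the stationary chain accepts $i$.

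Each observation takes one paragraph to prove. The rate in the second is a sum of minima, and bounding it term by term gives all the inequalities.

Section 2 states the results and gives an example. Section 3 describes the earlier proof and credits the ideas we borrow. Section 4 contains the new proof, which relies on no cited result. Section 5 mentions a remaining question.

## 2 Overview of the results

Throughout, $\Omega=\{1,\dots,N\}$ and $p,q$ are strictly positive probabilities on $\Omega$. Positivity is also implicit in [9], where the formulas divide by both. Put

$$\omega(x)=\frac{q(x)}{p(x)},\qquad \alpha(x,y)=\min\Big\{1,\frac{\omega(x)}{\omega(y)}\Big\}.$$

At state $x$, the IMS draws a proposal $y\sim q$. It accepts $y$ with probability $\alpha(x,y)$ and otherwise remains at $x$. We write $\mathbf K$ for its transition matrix, so $\mathbf K(x,y)=q(y)\alpha(x,y)$ for $y\ne x$. The probability of a rejection at $i$ is

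$$\lambda_i=1-\sum_{y\in\Omega}q(y)\alpha(i,y). \tag{1}$$

We keep the terminology of [9].

**Definition 1** *A state is* most-informed *if it maximizes $\omega$,* least-informed *if it minimizes $\omega$, and* exactly-informed *if $\omega=1$ there.*

**Definition 2** *The* search chain *has $X_1\sim q$ and then moves according to $\mathbf K$. Its* first hitting time *of $i$ is $\tau(i)=\min\{n\ge1:X_n=i\}$.*

Thus the initial draw counts as one step. This is the convention under which the theorem is proved in [9]; see equation (19) there, and Section 4.4 below.

The main theorem of [9] consists of a formula and two bounds (Theorems 6 and 7 there). We prove the formula as

$$E[\tau(i)]=\frac1{p(i)(1-\lambda_i)}=\frac1{r(i)},\qquad\text{where}\quad r(i):=\sum_{x\in\Omega}\min\{p(i)q(x),\,q(i)p(x)\}. \tag{2}$$

With $\|p-q\|_{TV}=\frac12\sum_x|p(x)-q(x)|$, the bounds are

$$\frac1{\min\{p(i),q(i)\}}\le E[\tau(i)]\le\frac1{\min\{p(i),q(i)\}}\cdot\frac1{1-\|p-q\|_{TV}}. \tag{3}$$

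The cases of equality are as follows.

1. $E[\tau(i)]=1/p(i)$ if and only if $i$ is most-informed.
2. $E[\tau(i)]=1/q(i)$ if and only if $i$ is least-informed.
3. The upper bound is attained if and only if $i$ is exactly-informed.

The following example has $\|p-q\|_{TV}=0.4$. It shows all three cases, and one state at which both bounds are strict.

| $i$ | $p(i)$ | $q(i)$ | $\omega(i)$ | lower bound | $E[\tau(i)]$ | upper bound |
|---|---|---|---|---|---|---|
| 1 | 0.5 | 0.2 | 2/5 | 5 | 5 | 25/3 |
| 2 | 0.3 | 0.2 | 2/3 | 5 | 25/4 | 25/3 |
| 3 | 0.1 | 0.1 | 1 | 10 | 50/3 | 50/3 |
| 4 | 0.1 | 0.5 | 5 | 10 | 10 | 50/3 |

## 3 Previous results on the IMS

### 3.1 The spectral derivation

The proof of the formula in [9] imports three results:

- Liu's computation of the eigenvalues of $\mathbf K$ [8];
- the expression of mean hitting times through the fundamental matrix [1];
- the formula of Smith and Tierney for every entry of every power $\mathbf K^m$ [12].

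Combining them produces a triple sum, which is reduced with two further lemmas (equations (18)–(39) of [9]). The upper bound is then proved with the states sorted by $\omega$, treating $q(i)\le p(i)$ and $q(i)>p(i)$ separately.

The theorem also appears in the journal article [10] and the book [2]. As we recall them (we have not re-examined these two texts), they likewise work from the eigenstructure and the fundamental matrix. We know of no earlier proof that avoids the spectral calculation.

### 3.2 Couplings and return times

Our two tools are classical. The first is to drive several copies of the IMS with the same random draws. This coupling was used for convergence bounds by Liu [8] and by Roberts and Rosenthal [11], and Deligiannidis, Jacob, Khribch and Wang [5] proved that it is maximal. Corcoran and Tweedie [4] used the ordering of states by $\omega$ for perfect sampling. We need the fact that every proposal leading out of a set $\{\omega\ge c\}$ is accepted, which Brown also uses in [3, proof of Theorem 3].

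The second tool is Kac's return-time formula [7]: for an irreducible finite chain with invariant probability $p$, the mean return time to $i$ is $1/p(i)$. A standard proof averages the first-step equations against $p$. We carry out the same calculation for accepted proposals. The weights $p(i)(1-\lambda_i)$ are familiar in that setting, since after normalization they form the invariant law of the chain of accepted proposals; see Douc and Robert [6].

What we add is Proposition 1, which turns the hitting time into a return time, and the termwise proof of the bounds.

## 4 The first-acceptance analysis

Let $Y_1,Y_2,\dots$ have law $q$ and let $U_1,U_2,\dots$ be uniform on $[0,1]$, all independent. For every starting state $X_0$ we run the IMS with these same draws. The proposal $Y_n$ is *accepted* if $U_n\le\alpha(X_{n-1},Y_n)$. In that case $X_n=Y_n$, and otherwise $X_n=X_{n-1}$. By the definition of $\alpha$,

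$$Y_n\text{ is accepted whenever }\ \omega(Y_n)\le\omega(X_{n-1}). \tag{4}$$

Fix a state $i$. Call step $n\ge1$ a *success* if $Y_n=i$ and this proposal is accepted. In particular, when the chain is at $i$, proposing $i$ again is a success, but remaining at $i$ through a rejection is not.

Let $S_x$ be the time of the first success when $X_0=x$, and put $s(x)=E[S_x]$. Whatever the past, a step is a success with probability at least $q(i)\min_z\alpha(z,i)>0$. Hence $s(x)$ is finite.

### 4.1 Moving the start to $i$: $E[\tau(i)]=s(i)$

**Proposition 1** *The hitting time $\tau(i)$ has the same law as $S_i$.*

[Proof] Let $x_{\max}$ be a most-informed state. By (4), the chain started at $x_{\max}$ accepts $Y_1$, so $X_1,X_2,\dots$ is a search chain. Each of these states is the most recently accepted proposal. Hence $\tau(i)=S_{x_{\max}}$.

It remains to show that $S_{x_{\max}}=S_i$. Let $T$ be the first $n$ with $\omega(Y_n)\le\omega(i)$, which is almost surely finite because $q(i)>0$. Start the chain at any $x$ with $\omega(x)\ge\omega(i)$. No success occurs before step $T$, since $i$ has not yet been proposed. The state $X_{T-1}$ is one of $x,Y_1,\dots,Y_{T-1}$, so

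$$\omega(X_{T-1})\ge\omega(i)\ge\omega(Y_T),$$

and $Y_T$ is accepted by (4). From step $T$ on, therefore, neither the states nor the acceptance decisions depend on $x$. So $S_x$ is the same for all such $x$, and these include $x_{\max}$ and $i$. □

### 4.2 The formula for $E[\tau(i)]$

**Theorem 1** *For positive $p,q$ on a finite space and every state $i$, the search chain satisfies*

$$E[\tau(i)]=\frac1{r(i)}=\frac1{p(i)(1-\lambda_i)}.$$

*If the states are numbered so that $\omega(1)\le\dots\le\omega(N)$, then*

$$1-\lambda_i=q(1)+\dots+q(i-1)+\frac{q(i)}{p(i)}\big(p(i)+\dots+p(N)\big). \tag{5}$$

[Proof] The quantity

$$p(x)q(y)\alpha(x,y)=\min\{p(x)q(y),\,q(x)p(y)\}$$

is symmetric in $x$ and $y$. This gives $p(x)\mathbf K(x,y)=p(y)\mathbf K(y,x)$, and so $p\mathbf K=p$. Taking $y=i$ and summing over $x$, it also gives

$$\sum_xp(x)q(i)\alpha(x,i)=r(i)=\sum_xp(i)q(x)\alpha(i,x)=p(i)(1-\lambda_i). \tag{6}$$

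Now condition on the first step from $x$. If that step ends at $y$ without a success, the expected remaining wait is $s(y)$. A success has probability $q(i)\alpha(x,i)$; it ends at $i$ and leaves a wait of $0$ in place of $s(i)$. Thus, for every $x$,

$$s(x)=1+\sum_y\mathbf K(x,y)s(y)-q(i)\alpha(x,i)\,s(i).$$

Multiply by $p(x)$ and sum over $x$. Since $p\mathbf K=p$, the finite quantity $\sum_xp(x)s(x)$ cancels from the two sides. By (6), what remains is

$$0=1-r(i)\,s(i).$$

Proposition 1 now gives $E[\tau(i)]=s(i)=1/r(i)$.

Finally, (5) is the definition (1) written out: $q(y)\alpha(i,y)$ equals $q(y)$ for $y<i$ and $\omega(i)p(y)$ for $y\ge i$. □

### 4.3 Obtaining both bounds

**Theorem 2** *Under the assumptions of Theorem 1, the bounds (3) hold, with the three cases of equality listed in Section 2.*

[Proof] Put $m=\min\{p(i),q(i)\}$. For every $x$,

$$m\min\{p(x),q(x)\}\le\min\{p(i)q(x),\,q(i)p(x)\}, \tag{7}$$

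and the right side is at most each of $p(i)q(x)$ and $q(i)p(x)$. Sum over $x$. Since $\min\{a,b\}=\frac12(a+b-|a-b|)$, we obtain

$$m\,(1-\|p-q\|_{TV})\le r(i),\qquad r(i)\le p(i),\qquad r(i)\le q(i).$$

Taking reciprocals gives (3).

Each of these three inequalities is an equality exactly when it is one term by term. Thus $r(i)=p(i)$ means that $p(i)q(x)\le q(i)p(x)$ for all $x$, that is, $i$ maximizes $\omega$. Likewise $r(i)=q(i)$ means that $i$ minimizes $\omega$. If $p(i)=q(i)$, then (7) is an equality for all $x$. Conversely, equality in (7) at $x=i$ reads $m^2=p(i)q(i)$, which forces $p(i)=q(i)$. □

This completes the proof of the main theorem.

### 4.4 Two remarks on the original statement

These remarks match our statement with the wording of [9]. Neither is used above.

**The numbers $\lambda_i$ as eigenvalues.** Sort the states by $\omega$. Then (5) reads

$$\lambda_i=\sum_{y\ge i}q(y)-\omega(i)\sum_{y\ge i}p(y),$$

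which is the expression for $\lambda_i$ in [9]. For completeness, here is Liu's rank-one argument [8] relating these numbers to the spectrum.

Let $\mathbf 1$ be the column of ones and put $G=\mathbf K-\mathbf 1q$. By (4) and (1), $G$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_N$, where $\lambda_N=0$. We have $\mathbf K\mathbf 1=\mathbf 1$ and $G\mathbf 1=0$, and the two matrices induce the same map on $\mathbb R^N/\mathbb R\mathbf 1$. So the spectrum of $\mathbf K$ is that of $G$ with one $0$ replaced by $1$, namely $1,\lambda_1,\dots,\lambda_{N-1}$.

Also $1-\lambda_i=\sum_yp(y)\min\{\omega(i),\omega(y)\}\ge\omega_{\min}$, where $\omega_{\min}=\omega(1)$. Hence $0\le\lambda_i\le1-\omega_{\min}$. This agrees with Theorem 3 of [9]; the bound $\lambda_x\le\omega_{\min}$ in Section 2 there is a misprint.

**Counting the first draw.** Definition 3 of [9] could be read as drawing $X_0\sim q$ and setting $\tau'(i)=\min\{n\ge1:X_n=i\}$, so that the initial draw is neither counted nor inspected. Conditioning on the initial draw, and using Kac's formula when $X_0=i$, gives

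$$E[\tau(i)]=1+\sum_{x\ne i}q(x)s(x),\qquad E[\tau'(i)]=\frac{q(i)}{p(i)}+\sum_{x\ne i}q(x)s(x).$$

Under that reading the mean is therefore $1/r(i)-1+\omega(i)$. The formula stated and proved in [9] is the one for $\tau(i)$.

## 5 Future work

Maciuca and Zhu ask about searches that combine several independence samplers, each acting on part of the state. The averaging step of Section 4.2 rests on the invariance of $p$, which such combinations retain. Proposition 1 uses more: all states share one proposal, and one function $\omega$ determines which proposals are surely accepted. We do not know whether an inequality can take its place when the component samplers order the states differently.
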